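\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,paralist,parskip}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Zero}{\overline{\mathbf{0}}}
\newcommand{\One}{\overline{\mathbf{1}}}
\newcommand{\En}{\mathit{En}}
\newcommand{\Ex}{\mathit{Ex}}
\newcommand{\Out}{\mathsf{out}}
\newcommand{\Into}{\mathsf{in}}
\newcommand{\Loc}{\mathsf{loc}}
\newcommand{\Prep}{\mathsf{Preprocess}}
\newcommand{\Contract}{\mathsf{Contract}}
\newcommand{\RSMSkel}{\mathsf{RSMSkeleton}}

\title{Tight Semiring Complexity of Bounded-Height Path Queries\\ in RSMs with Constant Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
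\maketitle

\begin{abstract}
Recursive state machines (RSMs) with weights from a semiring are a common model for interprocedural analysis. Consider a single-entry single-exit RSM of constant treewidth with $n$ nodes and $b$ boxes, and a bound $h$ on the stack height. Chatterjee, Ibsen-Jensen, Pavlogiannis and Goyal answer same-context pair queries in $O(\log n)$ time and linear space after $O((n+h\cdot b)\cdot\log n)$ preprocessing. They ask for an extension to multiple entries and exits.

We show that $O(n+h\cdot b)$ preprocessing suffices, with linear space and inverse-Ackermann query time, over every complete semiring with unit-cost operations. The result extends to constant-treewidth RSMs with multiple entries and exits, with $b$ replaced by the number of call and return nodes. Using $O(n+h\cdot b)$ space, each query may also choose its own height bound up to $h$.

For algorithms that access weights only through semiring operations and equality tests, the preprocessing bound is optimal, and so is the query time in linear space. For shortest paths with real weights, we prove that one distance requires $\Omega(n+h\cdot b)$ comparisons even if the four arithmetic operations are free. This remains true for non-negative weights when $10\le h\le b/8$.
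\end{abstract}

\section{Introduction}

\noindent{\em Interprocedural analysis and RSMs.}
A recursive state machine (RSM)~\cite{Alur05} describes a program by one component state machine (CSM) per method. Calls are represented by boxes, and an execution keeps its pending calls on a stack. An RSM is \emph{basic} if every CSM has one entry and one exit. Since structured programs have control flow graphs of small treewidth~\cite{Thorup98}, it is natural to assume that every CSM has constant treewidth.

\smallskip\noindent{\em Algebraic path properties.}
When edges are labeled from a semiring, the distance between two nodes is the sum, over all paths between them, of the product of the labels. Reachability, shortest paths, path probabilities and distributive dataflow problems~\cite{Reps95} all have this form. In a general semiring the distances need not stabilize as the recursion gets deeper, so one bounds the stack height by a parameter $h$. A query is \emph{same-context} if its paths begin and end with the empty stack.

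\smallskip\noindent{\em The known bounds.}
Chatterjee, Ibsen-Jensen, Pavlogiannis and Goyal~\cite[Theorem~3]{CIPG15} preprocess a basic RSM of constant treewidth, with $n$ nodes and $b$ boxes, in $O((n+h\cdot b)\cdot\log n)$ time. A same-context pair query then takes $O(\log n)$ time with linear space, or constant time with $O(n\cdot\log n)$ space (see also the journal version~\cite{TOPLAS19}).

Some of these logarithms can be reduced with known tools. Balanced tree decompositions can be built in linear time~\cite{BH98}. For shortest paths, the oracle of Chaudhuri and Zaroliagis~\cite{CZ00} gives query time $O(\alpha(n))$ in linear space, where $\alpha$ is the inverse Ackermann function. Three questions remain.
\begin{compactitem}
\item \emph{The cost of the height.} Each additional stack level costs $O(b\cdot\log n)$ by dynamic updates, or $O(n)$ by recomputation. What is its true cost?
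\item \emph{Entries and exits.} The extension to multiple entries and exits is posed as an open question in~\cite{CIPG15}.
\item \emph{The form of the queries.} The height bound is fixed during preprocessing, and both stacks must be empty. Can a query choose them?
\end{compactitem}

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|}
\hline
Reference & Preprocessing time & Space & Pair query & Height bound\\
\hline
\cite{CIPG15} & $O((n+h\cdot b)\cdot\log n)$ & $O(n)$ & $O(\log n)$ & $h$\\
\cite{CIPG15} & $O((n+h\cdot b)\cdot\log n)$ & $O(n\cdot\log n)$ & $O(1)$ & $h$\\
\cite{CIPG15} with \cite{BH98,CZ00} (shortest paths) & $O(n+h\cdot b\cdot\log n)$ & $O(n)$ & $O(\alpha(n))$ & $h$\\
\hline
Theorem~\ref{thm:main} & $O(n+h\cdot b)$ & $O(n)$ & $O(\alpha(n))$ & $h$\\
Theorem~\ref{thm:main} & $O(n\cdot\log^* n+h\cdot b)$ & $O(n\cdot\log^* n)$ & $O(1)$ & $h$\\
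Theorem~\ref{thm:all} & $O(n+h\cdot b)$ & $O(n+h\cdot b)$ & $O(\alpha(n))$ & any $\ell\le h$\\
\hline
\end{tabular}
\caption{Same-context queries on basic RSMs of constant treewidth. Single-source queries take $O(n)$ time in every row.}\label{tab:results}
\end{table}

\smallskip\noindent{\em Our contributions.}
We answer these questions for RSMs of constant treewidth (see Table~\ref{tab:results}). The algorithms work over every complete semiring, and we count each semiring operation as one step. Neither idempotence nor commutativity is needed.
\begin{compactenum}
\item \emph{(General result).} After $O(n+h\cdot b)$ preprocessing of a basic RSM, a linear-space structure answers same-context pair queries in $O(\alpha(n))$ time and single-source queries in linear time (Theorem~\ref{thm:main}).

\item \emph{(Multiple entries and exits).} The same theorem holds for arbitrary RSMs, with $b$ replaced by the number $p$ of call and return nodes. As in~\cite{CIPG15}, the treewidth takes the call-to-return edges into account. This forces each called CSM to have few entries or few exits, but the other number may be unbounded.

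\item \emph{(Heights and stacks at query time).} With $O(n+h\cdot p)$ preprocessing time and space, a query may specify any height bound $\ell\le h$. In a basic RSM it may also specify arbitrary initial and final stacks $L,L'$, and then takes $O(|L|+|L'|+\alpha(n))$ time (Theorem~\ref{thm:all}).

\item \emph{(Lower bounds).} An algorithm restricted to semiring operations and equality tests needs $\Omega(h\cdot b)$ operations for one distance, already with a single CSM. In linear space it needs query time $\Omega(\alpha(n))$ (Theorem~\ref{thm:generic}). For shortest paths with real weights, $\Omega(n+h\cdot b)$ comparisons are necessary even when $+,-,\times,/$ are free. This holds for non-negative weights if $10\le h\le b/8$ (Theorem~\ref{thm:real}). None of these bounds relies on a conjecture.
\end{compactenum}

\smallskip\noindent{\em Technical contribution.}
Only the call-to-return edges depend on the height. We contract each control flow graph once to a \emph{skeleton} of constant treewidth, and all skeletons together have size $O(p)$. Every distance at every height is then a constant-size expression in skeleton distances and height-independent values (Theorem~\ref{thm:graph}). For the shortest path lower bound, we show that two mutually recursive CSMs can double the number of linear pieces of the distance at each stack level.

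\subsection{Related Work}

\noindent{\em Interprocedural analysis.}
Same-context IFDS queries over a constant-size domain can be answered in constant time after linear preprocessing when the treewidth is constant~\cite{ESOP20}. Queries across methods are treated in~\cite{GZ23,Conrado23,Kochekov26}, using in addition the sparsity of the call graph. The last two works obtain $O(n\cdot\log n)$ preprocessing and constant query time for idempotent algebras. These results concern paths without a height bound. We make no assumption on the call graph.

\smallskip\noindent{\em Recursive state machines.}
Searching a CSM from its entries or from its exits, whichever are fewer, is an idea of Alur et al.~\cite{Alur05}, and we use it here. Multiple entries and exits, and distances between configurations, are studied in~\cite{ESOP17} for semirings of finite height and an unbounded stack.

\smallskip\noindent{\em Treewidth of graphs.}
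Inverse-Ackermann query time for one fixed graph is due to~\cite{CZ00}. Like that work, we obtain it from tree product queries~\cite{AS87}. Our query lower bound is a reduction to the known bound for intervals~\cite{Yao82,AS87}. Section~\ref{sec:static} is a version of this approach, based on classical elimination~\cite{Lehmann77,Tarjan81}, that counts every path exactly once. The contraction uses closure under least common ancestors, a standard device in protrusion decompositions~\cite{FLMS12}. Its purpose resembles that of sparse evaluation graphs~\cite{CCF91}.

\smallskip\noindent{\em Lower bounds.}
The analogue of a height bound in an ordinary graph is a bound on the number of edges of a path. For that problem, lower bounds are known in restricted models~\cite{GO02,JS16} and under fine-grained hypotheses~\cite{KP23}. We count regions, in the manner of Dobkin and Lipton~\cite{DL78}. It is known that repeated folding creates exponentially many linear pieces~\cite{MPCB14}, and that a tropical circuit with subtraction can be simulated by two circuits without it~\cite{GP17}. We realize these ideas by recursion, so that the RSM is smaller than the resulting circuit by a factor of order $h$. The chains that select a height in Lemma~\ref{lem:nonneg} resemble the zero-weight paths of~\cite{KP23}.

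\section{Definitions}

\subsection{Semirings}

\begin{definition}[Complete semirings]
A semiring $(\Sigma,\oplus,\otimes,\Zero,\One)$ is \emph{complete} if every countable family has a sum, these sums are invariant under reordering and regrouping, and $\otimes$ distributes over them on both sides. The \emph{closure} of $s$ is $s^*=\bigoplus_{j\ge0}s^j$.
\end{definition}

Time counts word RAM instructions and applications of $\oplus$, $\otimes$ and $^*$. Space counts words and semiring elements. For an $r\times r$ matrix $M$, the closure $M^*=\bigoplus_{j\ge0}M^j$ can be computed by a fixed sequence of $O(r^3)$ operations~\cite{Lehmann77}. We write $M[I,J]$ for the submatrix with rows $I$ and columns $J$.

\subsection{Graphs and tree decomposition}

Graphs are directed, have edge weights in $\Sigma$, and may have parallel edges. Paths may repeat nodes and edges. The weight of a path is the ordered product of its edge weights, and an empty path has weight $\One$. The \emph{total weight} of a set of paths is the sum of their weights. The distance $d_G(u,v)$ is the total weight of all paths from $u$ to $v$.

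\begin{definition}[Tree decomposition]
A \emph{tree decomposition} of $G=(V,E)$ is a tree $T$ whose vertices $x$, called \emph{bags}, carry sets $B_x\subseteq V$. The bags containing a given node form a non-empty subtree, and the two ends of each edge share a bag. The \emph{width} is $\max_x|B_x|-1$, and the \emph{treewidth} of $G$ is the least possible width.
\end{definition}

Our decompositions have maximum degree three, and each edge of $G$ is \emph{assigned} to one bag that contains both its ends. We use the standard \emph{separator property}: if $y$ lies on the tree path from $x$ to $z$, then every path of $G$ from $B_x$ to $B_z$ meets $B_y$.

For constant treewidth, a rooted binary decomposition of constant width with $O(|V|)$ bags can be found in linear time~\cite{Bodlaender96}. The \emph{top bag} of a node is the bag closest to the root that contains it. For each edge, the deeper of the top bags of its ends contains both ends. Least common ancestors (LCAs) can be found in constant time after linear preprocessing~\cite{HT84}.

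Let $\lambda_2(n)=\log n$, $\lambda_3(n)=\log\log n$, $\lambda_4(n)=\log^*n,\dots$ be the inverse Ackermann hierarchy of~\cite{AS87}.

\begin{theorem}[Alon and Schieber~\cite{AS87}]\label{thm:as}
The following hold, where $\tau\ge2$ is any fixed integer.
\begin{compactenum}
\item Let the $N$ vertices of a tree be labeled from a semigroup with unit-cost product. The ordered product along any tree path can be returned in $O(\alpha(N))$ time after $O(N)$ preprocessing time and space, or in constant time after $O(N\cdot\lambda_\tau(N))$ preprocessing time and space.
\item Suppose that every interval of $\{1,\dots,N\}$ is a union of at most $q$ members of a family $\mathcal P$ of subsets. If $q=\tau$, then $|\mathcal P|=\Omega(N\cdot\lambda_\tau(N))$. If $|\mathcal P|=O(N)$, then $q=\Omega(\alpha(N))$.
\end{compactenum}
\end{theorem}

\subsection{Recursive state machines}

\begin{definition}[RSMs]
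An RSM consists of CSMs $A_1,\dots,A_k$. Each $A_i$ has a set of \emph{boxes}, and a box $\beta$ calls the CSM $A_{Y(\beta)}$. The node set $V_i$ of $A_i$ is the disjoint union of
\begin{compactitem}
\item internal nodes, a non-empty set $\En_i$ of \emph{entries}, and a non-empty set $\Ex_i$ of \emph{exits};
\item for each box $\beta$ of $A_i$, the \emph{call nodes} $(e,\beta)$ with $e\in\En_{Y(\beta)}$ and the \emph{return nodes} $(e',\beta)$ with $e'\in\Ex_{Y(\beta)}$.
\end{compactitem}
The CSM has weighted edges $E_i\subseteq V_i\times V_i$. No edge leaves an exit or a call node, and no edge enters an entry or a return node.
\end{definition}

Call and return nodes are \emph{ports}. We write $n_i=|V_i|$ and $n=\sum_i n_i$, and let $b$ and $p$ be the total numbers of boxes and ports. Thus $p\le n$, and $p=2b$ in a basic RSM. A CSM is \emph{called} if some box calls it.

\begin{definition}[Treewidth of RSMs]
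The \emph{control flow graph} $G_i$ consists of $(V_i,E_i)$ together with a \emph{summary edge} from each call node to each return node of the same box. The treewidth $t$ of the RSM is the largest treewidth of any $G_i$.
\end{definition}

\noindent{\bf Configurations and executions.}
A \emph{configuration} is a pair $(v,L)$ of a node and a stack $L=\beta_1\cdots\beta_r$. Here $\beta_{j+1}$ is a box of $A_{Y(\beta_j)}$, and $v\in V_{Y(\beta_r)}$ if $r\ge1$. Its \emph{height} is $|L|=r$. An edge $(v,v')\in E_i$ gives transitions $(v,L)\to(v',L)$ of the same weight. The call transitions $((e,\beta),L)\to(e,L\beta)$ and the return transitions $(e',L\beta)\to((e',\beta),L)$ have weight $\One$. Merging these with the preceding edge gives the semantics of~\cite{CIPG15}.

An \emph{execution} is a path of transitions. We denote by $d(c,c',\ell)$ the total weight of the executions from $c$ to $c'$ whose height never exceeds $\ell$. For nodes $u,v$ we write $d(u,v,\ell)=d((u,\emptyset),(v,\emptyset),\ell)$. This is $\Zero$ if $u$ and $v$ belong to different CSMs.

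\subsection{Problems}

For a height bound $\ell$ we consider the following queries.
\begin{compactenum}
\item A \emph{pair query} asks for $d(u,v,\ell)$.
\item A \emph{single-source query} asks for $d(u,v,\ell)$ for all $v$ in the CSM of $u$.
\item A \emph{configuration query} asks for $d((u,L),(v,L'),\ell)$, where $|L|,|L'|\le\ell$.
\item An \emph{all-contexts query} asks for $\bigoplus_L d((u,\emptyset),(v,L),\ell)$ for all nodes $v$ of the RSM. This is the bounded-height form of the meet over all valid paths.
\end{compactenum}

\section{Algorithms for Preprocess, Query and Contract}

This section deals with a single graph. We first treat fixed weights, and then weights that vary on the edges among a designated set of nodes. Each identity between distances is proved by a unique decomposition of paths, and so holds in every complete semiring.

\subsection{Fixed weights}\label{sec:static}

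Let $G$ be given with a decomposition $T$ of constant width, and let $N$ be the number of bags plus the number of edges.

\noindent{\bf Informal description of preprocessing.}
An \emph{$x$-hop} is a non-empty path with both ends in $B_x$ and no interior node in $B_x$. For adjacent bags $x\sim y$, let $E_{x|y}$ be the set of edges assigned to bags on the side of $x$ of the tree edge $xy$. We use the following matrices of total weights, indexed by the ends of the paths.
\begin{compactitem}
\item $W_x$ accounts for the single edges assigned to $x$.
\item $U_{x,y}$, for $x\sim y$, accounts for the $y$-hops that use only edges of $E_{x|y}$.
\item $D_x$ accounts for all paths between nodes of $B_x$.
\item $F_{x,y}$, for any bags $x,y$, accounts for the paths from $B_x$ to $B_y$ that meet $B_y$ only at their last position.
\end{compactitem}
Algorithm~\ref{alg:prep} computes these matrices for single bags and adjacent bags. Entries that it does not assign are $\Zero$.

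\begin{algorithm}[ht]
\small\DontPrintSemicolon
\caption{$\Prep$}\label{alg:prep}
Root $T$. List the pairs (child, parent) bottom-up, and then the pairs (parent, child) top-down\;
\ForEach{pair $(x,y)$ in this order}{
$S\leftarrow B_x\cap B_y$,\quad $I\leftarrow B_x\setminus B_y$,\quad $M\leftarrow W_x\oplus\bigoplus_{z\sim x,\,z\ne y}U_{z,x}$\;
$F_{x,y}[S,S]\leftarrow$ identity,\quad $F_{x,y}[I,S]\leftarrow M[I,I]^*\otimes M[I,S]$\;
$U_{x,y}[S,S]\leftarrow M[S,S]\oplus\big(M[S,I]\otimes M[I,I]^*\otimes M[I,S]\big)$\;
}
\lForEach{bag $x$}{$D_x\leftarrow\big(W_x\oplus\bigoplus_{z\sim x}U_{z,x}\big)^*$}
\end{algorithm}

\begin{lemma}\label{lem:prep}
$\Prep$ is correct and takes $O(N)$ time.
\end{lemma}
\begin{proof}
If a node is not in $B_x$, all edges incident to it are assigned within one component of $T-x$. Hence an $x$-hop is either a single edge assigned to $x$, or lies in $E_{z|x}$ for exactly one $z\sim x$. A path between nodes of $B_x$ splits uniquely into $x$-hops. This proves the formula for $D_x$, and shows that $M$ accounts for exactly the $x$-hops in $E_{x|y}$.

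A node that occurs on both sides of the tree edge $xy$ lies in $S$. So a $y$-hop in $E_{x|y}$ has its ends in $S$, and splits uniquely into $x$-hops in $E_{x|y}$ that are joined at nodes of $I$. Conversely, an interior node of such an $x$-hop occurs on the side of $x$ and is not in $B_x$, so it is not in $B_y$. Every such concatenation with ends in $S$ is therefore a $y$-hop. This proves the formula for $U_{x,y}$.

A path that starts in $I$ uses only edges of $E_{x|y}$ until it first meets $B_y$, which happens in $S$. The same splitting gives $F_{x,y}[I,S]$. From a node of $S$, only the empty path contributes to $F_{x,y}$.

In the chosen order each matrix is computed before it is used. All matrices have constant dimension, which gives the time bound.
\end{proof}

\noindent{\bf Informal description of querying.}
We cut a path at its first visit to each bag along a tree path. A distance then becomes a product of the precomputed matrices.

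\begin{lemma}\label{lem:product}
If $y$ lies on the tree path from $x$ to $z$, then $F_{x,z}=F_{x,y}\otimes F_{y,z}$. Moreover, $d_G(u,v)=(F_{x,z}\otimes D_z)(u,v)$ for all $u\in B_x$ and $v\in B_z$.
\end{lemma}
\begin{proof}
A path counted by $F_{x,z}$ meets $B_y$ by the separator property. Cutting it at the first such visit gives a path $P_1$ counted by $F_{x,y}$ and a path $P_2$ counted by $F_{y,z}$. Conversely, take such $P_1,P_2$ with matching ends. If $P_1$ met $B_z$ before its last position, then by the separator property it would also meet $B_y$ before its last position, which it does not. So $P_1P_2$ is counted by $F_{x,z}$, and cutting it recovers $P_1$ and $P_2$. For the second claim, cut an arbitrary path at its first visit to $B_z$.
\end{proof}

A \emph{forward sweep} receives a value $\iota(a)$ for each node $a$, and returns $\bigoplus_a\iota(a)\otimes d_G(a,v)$ for all $v$. A \emph{backward sweep} returns $\bigoplus_a d_G(v,a)\otimes\iota(a)$ for all $v$. Single-source and single-target distances are special cases.

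\begin{lemma}\label{lem:static}
A sweep takes $O(N)$ time. Any distance can be returned in $O(\alpha(N))$ time after $O(N)$ preprocessing, or in constant time after $O(N\cdot\lambda_\tau(N))$ preprocessing for fixed $\tau\ge2$.
\end{lemma}
\begin{proof}
For a forward sweep, add a new node $u$ to every bag, with an edge of weight $\iota(a)$ to each old node $a$, and run $\Prep$. Fix a bag $x$ and traverse $T$ from it. By Lemma~\ref{lem:product}, row $u$ of $F_{x,z}$, and hence the distances from $u$ to $B_z$, are obtained in constant time per bag $z$. For a backward sweep, reverse all edges and the order of multiplication.

For distance queries, number the nodes of each bag and pad the matrices with $\Zero$ to a common dimension. Take two copies of $T$, subdivide their edges, and label the original vertices by the identity matrix. Label the vertex between $x$ and its parent $y$ by $F_{x,y}$ in the first copy and by $F_{y,x}$ in the second. By Lemma~\ref{lem:product}, $F_{x,z}$ is the product from $x$ up to the LCA of $x,z$ in the first copy, times the product from there down to $z$ in the second. Now apply Theorem~\ref{thm:as}(1), and multiply by $D_z$.
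\end{proof}

\subsection{Varying weights}

Now let $G=(V,E)$ have $n$ nodes, constant treewidth $t$ and no parallel edges. Let $Z\subseteq V$ be a set of \emph{terminals}. An edge is \emph{variable} if both its ends are terminals. A \emph{valuation} gives weights to the variable edges, while all other weights are fixed.

\noindent{\bf Informal description of contracting.}
We mark $O(|Z|)$ bags that hold all variable edges. Each remaining part of the decomposition has a boundary of constant size, and we replace it by edges between its boundary nodes. Splitting each boundary node into a source and a sink ensures that these edges represent only paths with no boundary node in their interior. The details are in Algorithm~\ref{alg:contract}, where $d_C$ denotes distance in $G_C$.

\begin{algorithm}[ht]
\small\DontPrintSemicolon
\caption{$\Contract(G,Z)$}\label{alg:contract}
Compute a rooted binary decomposition $T$. Assign each edge to the deeper top bag of its ends\;
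Mark the top bags of the terminals, and close the set of marked bags under LCA\;
$K\leftarrow$ the union of the marked bags\;
\ForEach{region $C$, that is, connected component of the unmarked bags}{
$\partial C\leftarrow$ the union of the marked bags adjacent to $C$,\quad $V_C\leftarrow\bigcup_{x\in C}B_x\setminus K$\;
Let $G_C$ have the nodes $V_C\cup\{a^+,a^-:a\in\partial C\}$ and the edges assigned to $C$, where each tail $a\in K$ is replaced by $a^+$ and each head $a\in K$ by $a^-$\;
Preprocess $G_C$ as in Lemma~\ref{lem:static}\;
}
Let the \emph{skeleton} $H$ have the nodes $K$, the edges assigned to marked bags, and an edge $(a,a')$ of weight $d_C(a^+,a'^-)$ for every region $C$ and all $a,a'\in\partial C$\;
\end{algorithm}

For $u\in V_C$ put $\partial u=\partial C$, and for $a\in\partial u$ put
\[
\Out(u,a)=d_C(u,a^-),\qquad \Into(a,u)=d_C(a^+,u).
\]
For $u\in K$ put $\partial u=\{u\}$ and $\Out(u,u)=\Into(u,u)=\One$. Let $\Loc(u,v)=d_C(u,v)$ if $u,v$ lie in the same set $V_C$, and $\Loc(u,v)=\Zero$ otherwise.

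\begin{lemma}\label{lem:size}
$\Contract$ and all values $\Out$ and $\Into$ can be computed in $O(n)$ time, without knowing the valuation. The skeleton has $O(|Z|)$ edges and a constant-width decomposition with $O(|Z|)$ bags.
\end{lemma}
\begin{proof}
Closure under LCA at most doubles the number of marks, and takes one bottom-up pass. Every variable edge is assigned to a marked bag, so no $G_C$ depends on the valuation.

A region has at most one marked neighbor above it. It also has at most one below it, because two marked bags with parents in $C$ would have their LCA in $C$. Hence $|\partial C|\le2t+2$. The bags containing any given node are connected. Therefore a node of $K$ that occurs in $C$ belongs to $\partial C$, and the sets $V_C$ partition $V\setminus K$.

The tree $C$, with bags $(B_x\setminus K)\cup\{a^+,a^-:a\in\partial C\}$, is a constant-width decomposition of $G_C$. So all regions are preprocessed in $O(n)$ total time. Since the copies $a^\pm$ occur in every bag, the values $\Out$, $\Into$ and $d_C(a^+,a'^-)$ are entries of the matrices $D_x$.

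If $Z=\emptyset$, the skeleton is empty. Otherwise there are $O(|Z|)$ regions, as each is adjacent to a marked bag. Contract each region $C$ to one bag with contents $\partial C$. The resulting tree has maximum degree three, and every edge of $H$ lies in one of its bags. For $a\in K$, the old subtree of $a$ contracts to a connected set of bags containing $a$. Any further bag containing $a$ is adjacent to a marked bag in this set. So the tree is a decomposition of $H$, with $O(1)$ edges of $H$ assigned to each bag.
\end{proof}

\begin{lemma}\label{lem:identity}
For every valuation and all $u,v\in V$,
\begin{equation}\label{eq:skeleton}
d_G(u,v)=\Loc(u,v)\oplus\bigoplus_{a\in\partial u,\ a'\in\partial v}\Out(u,a)\otimes d_H(a,a')\otimes\Into(a',v).
\end{equation}
In particular, $d_G$ and $d_H$ agree on $K$.
\end{lemma}
\begin{proof}
All edges incident to a node of $V_C$ are assigned to $C$. Consider a non-empty path between nodes $a,a'\in K$ with no interior node in $K$. It is either one edge assigned to a marked bag, or corresponds to a path from $a^+$ to $a'^-$ in exactly one $G_C$. All paths from $a^+$ to $a'^-$ arise in this way, since the copies are sources and sinks. Cutting paths at all their visits to $K$ thus shows that $d_G=d_H$ on $K$.

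The paths from $u$ to $v$ that avoid $K$ stay in one set $V_C$, and have total weight $\Loc(u,v)$. Cut each other path at its first visit $a$ and its last visit $a'$ to $K$. The three parts are counted by $\Out(u,a)$, $d_G(a,a')$ and $\Into(a',v)$, and can be chosen independently.
\end{proof}

The next theorem collects what we need about graphs.

\begin{theorem}\label{thm:graph}
Let $G$ have $n$ nodes, constant treewidth, no parallel edges, and terminals $Z$. After $O(n)$ preprocessing, each valuation can be processed in $O(|Z|)$ additional time and space. Under any processed valuation,
\begin{compactenum}
\item a sweep of the skeleton takes $O(|Z|)$ time;
\item the distance between any two nodes of $G$ takes $O(\alpha(n))$ time; and
\item the distances from one node to all nodes of $G$ take $O(n)$ time.
\end{compactenum}
For fixed $\tau\ge2$, the time in~(2) becomes constant if both processing bounds are multiplied by $\lambda_\tau(n)$.
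\end{theorem}
\begin{proof}
Run $\Contract$ once, and apply Lemma~\ref{lem:static} to $H$ for each valuation. This gives~(1). Equation~\eqref{eq:skeleton} needs at most one query to a graph $G_C$ and $O(1)$ queries to $H$, which gives~(2) and the last claim. For~(3) with source $u$, sweep $H$ with $\iota(a)=\Out(u,a)$ on $\partial u$ and $\Zero$ elsewhere. If $u\in V_C$, also sweep $G_C$ from $u$. Then~\eqref{eq:skeleton} takes constant time per target.
\end{proof}

\section{Algorithms for Constant Treewidth RSMs}

Let $G_i^\ell$ be the graph $G_i$ in which the summary edge from $(e,\beta)$ to $(e',\beta)$ has weight $d(e,e',\ell-1)$, or $\Zero$ if $\ell=0$. The following fact underlies the iteration in~\cite{CIPG15} as well as ours.

\begin{lemma}\label{lem:summary}
For all $u,v\in V_i$ we have $d(u,v,\ell)=d_{G_i^\ell}(u,v)$.
\end{lemma}
\begin{proof}
Cut an execution at its configurations with empty stack. A piece is either an edge of $E_i$, or starts with a call at some $(e,\beta)$ and ends with the matching return to some $(e',\beta)$. The second case requires $\ell\ge1$. Removing the call, the return and the bottom box maps these pieces bijectively, and preserving weights, to the executions counted by $d(e,e',\ell-1)$. The claim follows by distributivity.
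\end{proof}

\noindent{\bf Algorithm $\RSMSkel$.}
Let $Z_i$ consist of the ports of $A_i$, together with $\En_i\cup\Ex_i$ if $A_i$ is called. The graphs $G_i^0,\dots,G_i^h$ are then valuations of one graph with terminals $Z_i$. Algorithm~\ref{alg:rsm} runs through them while touching only the skeletons.

\begin{algorithm}[ht]
\small\DontPrintSemicolon
\caption{$\RSMSkel$}\label{alg:rsm}
\lForEach{CSM $A_i$}{$H_i\leftarrow\Contract(G_i,Z_i)$}
\For{$\ell\leftarrow0$ \KwTo $h$}{
\ForEach{$i$ with $Z_i\ne\emptyset$}{
Give each summary edge $((e,\beta),(e',\beta))$ of $H_i$ the weight $\sigma^{\ell-1}(e,e')$, where $\sigma^{-1}=\Zero$\;
\If{$A_i$ is called}{
Sweep $H_i$ forward from each entry or backward from each exit, whichever are fewer\;
$\sigma^\ell(e,e')\leftarrow d_{H_i}(e,e')$ for all $e\in\En_i$ and $e'\in\Ex_i$\;
}}}
\end{algorithm}

\begin{lemma}\label{lem:rounds}
Round $\ell$ of $\RSMSkel$ constructs the skeletons of the graphs $G_i^\ell$ and takes $O(p)$ time.
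\end{lemma}
\begin{proof}
By induction on $\ell$, Lemmas~\ref{lem:identity} and~\ref{lem:summary} give $\sigma^\ell(e,e')=d(e,e',\ell)$. This proves the first claim.

Suppose that the box $\beta$ calls $A_i$. The entries and exits of $A_i$ can be charged to the ports of $\beta$, so $\sum_i|Z_i|\le2p$. The summary edges of $\beta$ form a complete bipartite graph, whose treewidth is $\min(|\En_i|,|\Ex_i|)$. This minimum is therefore at most $t$. Hence each skeleton is swept at most $t$ times per round, at cost $O(|Z_i|)$ each. The indices with $Z_i\ne\emptyset$ are listed once in advance.
\end{proof}

\noindent{\bf Configuration queries.}
Let the RSM be basic, and identify $\En_i$ and $\Ex_i$ with their only elements. Consider $(u,L)$ and $(v,L')$ with $L=\beta_1\cdots\beta_r$ and $L'=\beta'_1\cdots\beta'_s$, where $r,s\le\ell$. Let $m$ be the length of the longest common prefix of $L$ and $L'$. Put $u_r=u$, and for $j<r$ let $u_j$ be the return node of $\beta_{j+1}$. Put $v_s=v$, and for $j<s$ let $v_j$ be the call node of $\beta'_{j+1}$. Define $P_r=Q_s=\One$ and
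\[
P_{j-1}=P_j\otimes d(u_j,\Ex_{Y(\beta_j)},\ell-j),\qquad
Q_{j-1}=d(\En_{Y(\beta'_j)},v_j,\ell-j)\otimes Q_j .
\]

\begin{lemma}\label{lem:config}
We have $d((u,L),(v,L'),\ell)=\bigoplus_{j=0}^{m}P_j\otimes d(u_j,v_j,\ell-j)\otimes Q_j$.
\end{lemma}
\begin{proof}
Classify the executions by their minimum height $j$. The bottom $j$ boxes are never popped, so $j\le m$. Cut an execution at its first visits to the heights $r-1,\dots,j$ and at its last visits to the heights $j,\dots,s-1$.

For $j<i\le r$, the piece between the first visits to heights $i$ and $i-1$ runs from $u_i$ to the exit of its CSM without popping $\beta_i$, and then returns. Deleting the bottom $i$ boxes shows that these pieces have total weight $d(u_i,\Ex_{Y(\beta_i)},\ell-i)$. Together they give $P_j$. Symmetrically, the pieces after the last visit to height $j$ give $Q_j$. The middle piece runs from $u_j$ to $v_j$ and leaves the bottom $j$ boxes in place, so it is counted by $d(u_j,v_j,\ell-j)$. Conversely, any choice of such pieces concatenates to an execution of minimum height $j$ with exactly these cuts.
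\end{proof}

\noindent{\bf All-contexts queries.}
In an arbitrary RSM, fix $u$ and $\ell$, and let $\eta_j(v)=\bigoplus_{|L|=j}d((u,\emptyset),(v,L),\ell)$. An execution from $(u,\emptyset)$ that ends at height $j\ge1$ makes a call right after its last visit to height $j-1$. Cutting there gives, for $v\in V_i$ and $1\le j\le\ell$,
\begin{equation}\label{eq:contexts}
\eta_j(v)=\bigoplus_{e\in\En_i}\Big(\bigoplus_{\beta:\,Y(\beta)=i}\eta_{j-1}((e,\beta))\Big)\otimes d(e,v,\ell-j).
\end{equation}

We can now prove the two upper bounds.

\begin{theorem}\label{thm:main}
Consider an RSM of constant treewidth with $n$ nodes and $p$ ports over a complete semiring, and a height bound $h$. Multiple entries and exits are allowed.
\begin{compactenum}
\item After $O(n+h\cdot p)$ preprocessing time, and using $O(n)$ space, pair queries in $A_i$ for height $h$ take $O(\alpha(n_i))$ time, and single-source queries take $O(n_i)$ time.
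\item For every fixed $\tau\ge2$, after $O(n\cdot\lambda_\tau(n)+h\cdot p)$ preprocessing time, and using $O(n\cdot\lambda_\tau(n))$ space, these pair queries take constant time.
\end{compactenum}
For basic RSMs, $p=2b$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:size} and~\ref{lem:rounds}, $\RSMSkel$ takes $O(n+h\cdot p)$ time. A round needs only the $O(p)$ values $\sigma$ of the previous round, so the space is $O(n)$. Process the valuations of the last round as in Theorem~\ref{thm:graph}. The answers are correct by Lemma~\ref{lem:summary}.
\end{proof}

\begin{theorem}\label{thm:all}
In the setting of Theorem~\ref{thm:main}, $O(n+h\cdot p)$ preprocessing time and space suffice for the following queries, each with its own height bound $\ell\le h$:
\begin{compactenum}
\item pair queries in $A_i$ in $O(\alpha(n_i))$ time, and single-source queries in $O(n_i)$ time;
\item all-contexts queries in $O(n+\ell\cdot p)$ time; and
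\item if the RSM is basic, configuration queries in $O(|L|+|L'|+\alpha(n))$ time.
\end{compactenum}
\end{theorem}
\begin{proof}
Process and keep the valuations of every round. By Theorem~\ref{thm:graph} this costs $O(p)$ per round, and it gives~(1).

For~(2), obtain $\eta_0$ by a single-source query. For $j=1,\dots,\ell$, evaluate~\eqref{eq:contexts} on the skeleton nodes only, with one forward sweep per called CSM. This takes $O(p)$ time for each $j$, and covers all call nodes. In uncalled CSMs, $\eta_j=\Zero$ for $j\ge1$. The entries of a called CSM are skeleton nodes, and $\Into$ does not depend on the height. So~\eqref{eq:skeleton} gives
\[
\bigoplus_{j=1}^{\ell}\eta_j(v)=\bigoplus_{a\in\partial v}\Big(\bigoplus_{j=1}^{\ell}\eta_j(a)\Big)\otimes\Into(a,v).
\]
We accumulate the inner sums during the sweeps. Each answer then takes constant time.

For~(3), tabulate in each round the distances from the entry to all terminals, and from all terminals to the exit, of every called CSM. Also tabulate the distance from the return node to the call node of each box. These two nodes share a skeleton bag $x$, so this is an entry of $D_x$. The tables cost $O(p)$ per round. For $j<m$, the nodes $u_j$ and $v_j$ belong to the same box. Hence the tables contain every distance needed for Lemma~\ref{lem:config}, except possibly those defining $P_{r-1}$ and $Q_{s-1}$, and $d(u_m,v_m,\ell-m)$. These take three pair queries.
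\end{proof}

\noindent{\bf Semirings of finite height.}
In dataflow analysis the summaries change only a bounded number of times. The usual worklist method can then be run on the skeletons.

\begin{corollary}\label{cor:finite}
Suppose that all sums in the semiring are suprema in a partial order whose chains have at most $\kappa$ elements, and that equality can be tested in constant time. Then Theorem~\ref{thm:main} holds with $\min(h,\kappa)\cdot p$ in place of $h\cdot p$, also for $h=\infty$.
\end{corollary}
\begin{proof}
It suffices to achieve $\kappa\cdot p$. A round never branches on weights, so it is a fixed circuit with $O(p)$ gates of fan-in at most two that maps $\sigma^{\ell-1}$ to $\sigma^\ell$. All gates are monotone, and the inputs increase with $\ell$. Evaluate the circuit once for round $0$. In each later round, write the inputs that have changed, and re-evaluate the successors of every changed gate until no change is pending. The values are then correct, since the circuit is acyclic.

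By monotonicity, a stored value is always at most the result of re-evaluating its gate. So values only increase, each gate changes fewer than $\kappa$ times overall, and the total work is $O(\kappa\cdot p)$. We stop after round $h$, or as soon as no output changes. In the latter case the summaries stay the same at all larger heights, and equal their supremum over all heights. The proof of Lemma~\ref{lem:summary} also applies to $\ell=\infty$.
\end{proof}

\section{Lower Bounds}

All RSMs in this section are basic. Their control flow graphs are acyclic and series-parallel, so their treewidth is at most two. The \emph{value} of a CSM at height $\ell$ is its entry-to-exit distance with height bound $\ell$. A lower bound for computing one value applies to the preprocessing plus one query of any data structure in the same model.

\subsection{General semirings}

An algorithm is \emph{generic} if it obtains semiring elements only from the edge weights, $\Zero$ and $\One$ by applying $\oplus$, $\otimes$ and $^*$. It may copy elements and test them for equality. Its run on a fixed input defines a circuit. We use the semiring of languages, with union, concatenation and Kleene star, and identify a letter with the language containing only that letter.

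\noindent{\bf Tracing a word.}
Suppose that a circuit outputs a finite language $\mathcal L$, and let $w\in\mathcal L$ be non-empty. We trace $w$ back from the output. At a union gate we pass the current word to an argument that contains it. At a product gate we factor the word over the two arguments, and pass on the non-empty factors. By induction along the trace, if a gate with value $\Lambda$ receives the factor $w'$ of $w=w_1w'w_2$, then
\begin{equation}\label{eq:trace}
w_1\,\Lambda\,w_2\subseteq\mathcal L .
\end{equation}
Thus $\Lambda$ is finite and contains a non-empty word, so the trace never reaches a closure gate.

\begin{theorem}\label{thm:generic}
The following hold for generic algorithms.
\begin{compactenum}
\item For all $h\ge1$ and $b\ge2$ there is a basic RSM of treewidth two, with one CSM, $b$ boxes and $2b+2$ nodes, whose value at height $h$ requires at least $h\cdot b/3$ products.
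\item There is a basic RSM with $O(n)$ nodes, treewidth one and no boxes, for which every static structure storing $O(n)$ semiring elements needs $\Omega(\alpha(n))$ operations on some pair query. Constant query time requires $\Omega(n\cdot\lambda_\tau(n))$ stored elements for some fixed $\tau$.
\end{compactenum}
\end{theorem}
\begin{proof}
(1) Join the entry to the exit by an edge labeled $\#$. For $j=1,\dots,b$, add a parallel route consisting of an edge labeled $a_j$, a recursive call, and another edge labeled $a_j$. The value at height $h$ is
\[
\mathcal L=\{z\,\#\,z^R:\ z\in\{a_1,\dots,a_b\}^*,\ |z|\le h\},
\]
where $z^R$ is the reversal of $z$. Suppose that the circuit has $q$ product gates.

For $|z|=h$, trace $z\#z^R$ and follow the branch that contains $\#$. It ends at the input $\#$. Let $\Gamma(z)$ be the set of product gates on this branch at which $\#$ goes to the right argument and the left factor is non-empty. These left factors spell $z$, so $|\Gamma(z)|\le h$.

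A word of $\mathcal L$ is determined by its part after $\#$. By~\eqref{eq:trace}, the left argument of each gate in $\Gamma(z)$ is therefore a single word. The branch visits gates in reverse order of their creation, so the set $\Gamma(z)$ determines $z$. Hence $b^h\le\sum_{j\le h}\binom qj$. The sum is at most $2^q$, which forces $q\ge h$. It is then at most $(3q/h)^h$, and $q\ge h\cdot b/3$ follows.

(2) Take a path whose edges carry distinct letters $a_1,\dots,a_n$, and count the edge weights as stored elements. A query with at most $q$ operations computes $\{a_i\cdots a_j\}$ by a circuit whose inputs are stored elements and constants. By~\eqref{eq:trace}, the value of each gate on the trace consists of exactly the factor it receives. Since the letters are distinct, two visits to one gate would lie on the same branch, which is impossible in an acyclic circuit. So the trace has at most $q+1$ leaves. The stored single words of the form $a_{i'}\cdots a_{j'}$ thus give a family of intervals in which every interval is a union of at most $q+1$ members. Theorem~\ref{thm:as}(2) gives both claims.
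\end{proof}

Computing the value of the path in~(2) takes at least $n-1$ products, by the same count of leaves. So both terms of $O(n+h\cdot b)$ are necessary for generic algorithms.

\subsection{Shortest paths}

We now take $\oplus=\min$ and $\otimes=+$, and allow stronger algorithms. The RSM is fixed, and some of its weights are real inputs. An \emph{arithmetic algorithm} is a deterministic algorithm that applies $+,-,\times,/$ to inputs, constants and earlier results, branches on three-way comparisons, and outputs a computed number. Only comparisons are counted. A function has \emph{$R$ pieces} if there are $R$ distinct affine functions, each of which agrees with it on some non-empty open set of inputs.

\begin{lemma}\label{lem:pieces}
An arithmetic algorithm for a function with $R$ pieces makes at least $\log_3R$ comparisons on some input.
\end{lemma}
\begin{proof}
With at most $q$ comparisons there are at most $3^q$ computation paths, and each outputs a fixed rational function of the inputs. If one of the affine functions differed from all of these, its open set would be covered by the zero sets of finitely many non-zero polynomials. This is impossible, so $3^q\ge R$.
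\end{proof}

For $y\in[0,2]$ define $f_0(y)=y$, $g_0(y)=1$ and
\[
f_{j+1}=2f_j+2g_j,\qquad g_{j+1}=1+4\min(f_j,g_j).
\]
Let $\mathcal I_j$ be the subdivision of $[0,2]$ into $2^j$ intervals of equal length.

\begin{lemma}\label{lem:fold}
The function $f_{r+1}$ is affine on each interval of $\mathcal I_r$, and its $2^r$ slopes are distinct.
\end{lemma}
\begin{proof}
All $f_j$ and $g_j$ are continuous and concave. Their difference $z_j=f_j-g_j$ satisfies $z_0=y-1$ and $z_{j+1}=2|z_j|-1$. We claim that on each interval of $\mathcal I_j$, both $f_j$ and $g_j$ are affine and $z_j$ has range $[-1,1]$. This holds for $j=0$. If it holds for $j$, then $z_j$ changes sign exactly at the midpoint of the interval. On each half, $\min(f_j,g_j)$ is therefore affine and $z_{j+1}$ has range $[-1,1]$. This proves the claim.

At the common endpoint of two adjacent intervals of $\mathcal I_r$ we have $z_r=\pm1$, so the slope of $z_r$ changes sign there. Hence $f_r$ or $g_r$ changes slope at this point. Both are concave, so the slope of $f_{r+1}=2(f_r+g_r)$ strictly decreases.
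\end{proof}

\noindent{\bf Two routes.}
Given CSMs $\mathsf F$ and $\mathsf G$, the \emph{sum route} calls $\mathsf F,\mathsf F,\mathsf G,\mathsf G$ in sequence. The \emph{minimum route} has an edge of weight $1$, followed by four consecutive choices between a call to $\mathsf F$ and a call to $\mathsf G$. All unspecified edge weights are $0$. The routes use $4$ and $8$ boxes, and their lengths follow the recurrences for $f$ and $g$, respectively.

\begin{lemma}\label{lem:neg}
For $h\ge3$ and $b\ge13$ there is an RSM with at most $b$ boxes and $O(b)$ nodes in which the value of a main CSM at height $h$ has $2^{\Omega(h\cdot b)}$ pieces.
\end{lemma}
\begin{proof}
Define two mutually recursive CSMs. The CSM $\mathsf F$ offers the sum route or a direct edge of weight $y-2$, where $y\in[0,2]$. The CSM $\mathsf G$ offers the minimum route or a direct edge of weight $-1$. At every height, their values are at most $0$ and $-1$, respectively. So at positive heights the sum route has length at most $-2\le y-2$, and the minimum route has length at most $-3$. The routes are thus never longer than the direct edges. By induction, the values at height $\ell$ are
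\[
f_\ell(y)-2\cdot4^\ell\qquad\text{and}\qquad g_\ell(y)-2\cdot4^\ell .
\]
Take $w=\lfloor b/13\rfloor$ copies of this pair, with independent inputs $y_1,\dots,y_w$. The main CSM calls the copies of $\mathsf F$ in sequence. Its value at height $h$ is $\sum_i f_{h-1}(y_i)$ plus a constant. By Lemma~\ref{lem:fold}, this function has $2^{(h-2)w}$ pieces.
\end{proof}

With non-negative weights, a recursive call to a CSM that is already running never shortens a path. We therefore unroll the recursion, and use the unrolled CSMs at many heights with a different input at each.

\begin{lemma}\label{lem:nonneg}
If $10\le h\le b/8$, the conclusion of Lemma~\ref{lem:neg} holds with all weights in $[0,2]$.
\end{lemma}
\begin{proof}
Let $r=\lfloor h/2\rfloor-1\ge4$, and consider inputs $0<y_1<\dots<y_r<2$. We build three groups of CSMs.
\begin{compactenum}
\item For $1\le s\le r$, the CSM $\mathsf Y_s$ offers a direct edge of weight $y_s$ or, if $s>1$, a call to $\mathsf Y_{s-1}$. For $0\le\ell<r$, the value of $\mathsf Y_r$ at height $\ell$ is $\min(y_r,\dots,y_{r-\ell})=y_{r-\ell}$.
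\item Let $\mathsf F_0=\mathsf Y_r$, and let $\mathsf G_0$ be one edge of weight $1$. For $0\le j\le r$, let $\mathsf F_{j+1}$ and $\mathsf G_{j+1}$ consist of the sum route and the minimum route over $\mathsf F_j,\mathsf G_j$, respectively. For $0\le\ell<r$, induction on $j$ shows that $\mathsf F_j$ and $\mathsf G_j$ have the values $f_j(y_{r-\ell})$ and $g_j(y_{r-\ell})$ at height $j+\ell$.
\item For $1\le s\le r$, the CSM $\mathsf R_s$ calls $\mathsf F_{r+1}$ and then, if $s>1$, calls $\mathsf R_{s-1}$. Its value at height $r+1+s$ is $f_{r+1}(y_{r-s+1})$, plus the value of $\mathsf R_{s-1}$ at height $r+s$ if $s>1$.
\end{compactenum}
Hence $\mathsf R_r$ has value $\sum_{s=1}^r f_{r+1}(y_s)$ at height $2r+1$. Choose any $r$ intervals of $\mathcal I_r$, and place $y_1,\dots,y_r$ in their interiors in increasing order. By Lemma~\ref{lem:fold}, different choices give different gradients. So the number of pieces is at least
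\[
\binom{2^r}{r}\ge(2^r/r)^r\ge2^{r^2/2}.
\]
The three groups use $(r-1)+12(r+1)+(2r-1)=15r+10$ boxes. Take $w=\lfloor(b-1)/(15r+11)\rfloor$ independent copies. Since $b\ge8h$, we have $w\ge1$ and $w=\Omega(b/h)$. The main CSM calls the copies of $\mathsf R_r$ in sequence, and its value at height $2r+2$ has at least $2^{w\cdot r^2/2}=2^{\Omega(h\cdot b)}$ pieces. If $h$ is even, then $h=2r+2$. Otherwise, add a new main CSM with one box that calls the old one.
\end{proof}

\begin{theorem}\label{thm:real}
Let $h\ge3$ and $n\ge b\ge13$. There is a basic RSM of treewidth at most two, with $O(n)$ nodes and at most $b$ boxes, on which every arithmetic algorithm needs $\Omega(n+h\cdot b)$ comparisons in the worst case to compute one same-context shortest path distance with height bound $h$. If $10\le h\le b/8$, this holds with all weights in $[0,2]$.
\end{theorem}
\begin{proof}
Take the RSM of Lemma~\ref{lem:neg} or Lemma~\ref{lem:nonneg}. Append to its main CSM $n$ consecutive choices between a route of length $1$ and a route whose length is a new input in $(0,2)$. Each choice doubles the number of pieces. Now apply Lemma~\ref{lem:pieces}.
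\end{proof}

\begin{remark}
Without a height bound, the values of all CSMs of a basic RSM with $O(n)$ edges and non-negative weights can be found in $O(n\cdot\log n)$ time by Knuth's generalization of Dijkstra's algorithm~\cite{Knuth77}. For $b=n$ and $h=\lfloor n/8\rfloor$, Theorems~\ref{thm:main} and~\ref{thm:real} show that the height bound raises the complexity to $\Theta(n^2)$ for arithmetic algorithms. The hard inputs use $\Theta(h)$ bits of precision, so the theorem gives no such bound for small integer weights on a word RAM.
\end{remark}

\section{Conclusions}

For generic algorithms on basic RSMs of constant treewidth, bounded-height same-context queries cost $\Theta(n+h\cdot b)$ for the preprocessing and the first query, and $\Theta(\alpha(n))$ per pair query in linear space. The upper bounds extend to multiple entries and exits, with ports in place of boxes. With space proportional to the preprocessing time, they also extend to height bounds chosen at query time. Configuration queries with many entries or exits are not covered by our results. It also remains open whether shortest paths with small integer weights admit a better dependence on $h$.

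\end{document}
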